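# Axiomatizing Conditional Obligation in the Two-tiered Preference-based Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Parent's two-tiered semantics evaluates a conditional obligation by comparing, under a partial ideality ordering, the most normal worlds that fulfil it with the most normal worlds that violate it. This paper asks which laws the resulting obligations obey among themselves, in a language that cannot mention normality. For formulas without nested modalities, a finite, sound and complete axiom system is given. Its characteristic axioms forbid loops in the normality ordering that the obligations reveal. Forbidding loops of length at most five suffices, and stopping at four does not. Over a finite vocabulary, the deductively closed sets of the system are exactly the sets of nonmonotonic consequences of theories, provided theories may use auxiliary letters and arbitrary alethic premises. Finite axiomatizability is lost if normality is allowed to be the intersection of two rankings, or if it is determined by set inclusion, as ideality is.

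## 1 Introduction

A semantics for defeasible obligation raises two kinds of questions. The first concerns the passage from premises to conclusions: which explicit norms survive, and which can be strengthened? The second concerns the conclusions alone: which combinations of obligations can be derived together, whatever the premises were?

Parent (2026) answers concerns of Horty (2014) with a semantics based on two orderings of worlds. Normality is computed from a set of defaults by the lexicographic method of Lehmann (1995), and is total. Ideality is computed from a set of norms by the method of Delgrande (2020), and is partial. Parent establishes several postulates of the first kind. On the second kind of question, he notes that the obligation operator obeys the system DP of Goble (2003) when there are no defaults. A single default is enough for DP to fail (see §2.2).

This paper determines what takes its place. The language has the obligation operator and the necessity operator. As in Parent's paper, modalities are not nested. The normality conditional is left out, so one of the two orderings is hidden and has to be reconstructed from the obligations. There are three main results.

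- **(i)** A finite system, **TT**, is sound and complete (Th. 4). The natural axioms form an infinite family, with one member for each length of a certain kind of loop. The family can be cut off at length five (Th. 1), and not earlier (Th. 2).
- **(ii)** The nonmonotonic layer imposes no further law on conclusions. Every **TT**-closed set of formulas over a finite vocabulary is the set of consequences, in that vocabulary, of some theory with auxiliary letters (Th. 5).
- **(iii)** The two orderings play unequal roles. With a single normality ranking, the logic is finitely axiomatizable whether ideality is partial or total. If normality may be the intersection of two rankings, it is finitely axiomatizable in neither case (Th. 6).

Parent argues from examples that normality and ideality call for different ranking methods. Result (iii) adds a logical consideration: had normality been ranked by inclusion too, no finite list of schemata would describe the obligations (Cor. 1).

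## 2 Preliminaries

### 2.1 The Two-tiered Semantics

There are countably infinitely many propositional letters, and $A,B,C$ range over Boolean formulas. A *formula* $\varphi$ is a Boolean combination of letters and of expressions $\Box A$ and $\bigcirc(B/A)$. It is *alethic* if it does not contain $\bigcirc$. The abbreviations $\Diamond A$ and $\bigcirc B$ stand for $\neg\Box\neg A$ and $\bigcirc(B/\top)$. A *default* $A\Rightarrow B$ does not count as a formula. A *$\Phi$-formula* uses only letters from the set $\Phi$.

**Definition 1 (Frames).** A *frame* is a triple $(W,\succeq_N,\succeq_I)$, where $W\neq\emptyset$ and the normality relation $\succeq_N$ and the ideality relation $\succeq_I$ are preorders on $W$. It is *ranked* if there is a function $\rho:W\to\mathbb N$ with finite range such that $w\succeq_N u$ iff $\rho(w)\ge\rho(u)$. A *model* is a frame with a valuation.

The truth-set of $A$ is $\|A\|$. The set of $\succeq_N$-maximal elements of $U$ is $\max U$. For sets of worlds, $U\succeq^s_I U'$ means that for every $u'\in U'$ there is $u\in U$ with $u\succeq_I u'$.

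**Definition 2 (Truth-conditions; Parent 2026).**

- $w\models\Box A$ iff $\|A\|=W$.
- $w\models A\Rightarrow B$ iff $\max\|A\|\subseteq\|B\|$.
- $w\models\bigcirc(B/A)$ iff $\max\|A\wedge\neg B\|\not\succeq^s_I\max\|A\wedge B\|$.

Let $\mathbf R=(\mathbf R^{\Rightarrow},\mathbf R^{\mathrm o})$ consist of a finite set of defaults and a finite set of obligations. The defaults must be *coherent*: no non-empty subset of them, read as material implications, refutes all its own antecedents. A model is *$\mathbf R$-ordered* if its orderings are obtained as follows.

- For normality, the defaults are divided into levels of specificity, and those falsified by a world are counted level by level. The counts are compared lexicographically, most specific level first. Smaller counts are more normal.
- For ideality, $w\succeq_I u$ iff $V(w)\subseteq V(u)$. Here $V(w)$ collects the members of $\mathbf R^{\mathrm o}$ whose antecedent is true and whose consequent is false at $w$, except those overridden by an obligation whose antecedent is true at $w$. An overriding obligation must have a strictly stronger antecedent.

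Only two immediate consequences of Parent's definitions will be used.

**Fact 1.**

1. Every $\mathbf R$-ordered model is ranked.
2. Suppose all antecedents in $\mathbf R$ are $\top$, and the consequents of the defaults are jointly consistent. Then $\mathbf R^{\Rightarrow}$ is coherent, and $w\succeq_N u$ iff $w$ falsifies at most as many defaults as $u$. Also, $V(w)$ consists of the obligations whose consequent is false at $w$.

A *theory* is a pair $\Delta=(\Gamma,\mathbf R)$, with $\Gamma$ a finite set of alethic formulas. It *entails* $\varphi$, written $\Delta\mathrel{|\!\sim}\varphi$, if $\varphi$ holds at every world satisfying $\Gamma$ in every $\mathbf R$-ordered model. A model is *replete* if every classically consistent Boolean formula is true somewhere in it.

### 2.2 Masking

With one ordering, adding worlds to an alternative can only improve its standing in a comparison. With two, the new worlds may be more normal than the old ones and hide them.

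**Example 1 (The asparagus).** Read $f$ as "you eat with your fingers" and $a$ as "you are served asparagus". Let $\mathbf R^{\Rightarrow}=\{\top\Rightarrow\neg a\}$ and $\mathbf R^{\mathrm o}=\{\bigcirc\neg f,\bigcirc(f/a)\}$, and take a replete $\mathbf R$-ordered model. The second norm overrides the first, so the $a\wedge f$-worlds and the $\neg a\wedge\neg f$-worlds violate nothing.

The most normal $f$-worlds satisfy $\neg a$ and violate the first norm. Hence $\bigcirc\neg f$ holds. But $\bigcirc(\neg f\vee\neg a)$ fails, since an $a\wedge f$-world is at least as good as any world. Weakening of the consequent, a principle of DP, is thus lost.

In this example $a\wedge f$ is at least as good as $\neg f$, and ceases to be so when $\neg a\wedge f$ is added to it. This will be called *masking*. It can occur only because $\neg a\wedge f$ is more normal than $a\wedge f$. So the obligations carry information about normality, and a complete system must ensure that this information is consistent.

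## 3 Framework

### 3.1 Axioms

Two comparisons are defined:

$$A\ge B:=\neg\bigcirc(B/A\vee B),\qquad\qquad A>B:=\neg(B\ge A).$$

They will be applied to incompatible $A$ and $B$. Intuitively, they say that $A$ is permitted, resp. obligatory, in a choice between $A$ and $B$. Since conflicts are allowed, $A>B$ and $B>A$ may both hold.

Let $\mathrm{dis}(A,B,C)$ abbreviate $\Box\neg(A\wedge B)\wedge\Box\neg(A\wedge C)\wedge\Box\neg(B\wedge C)$. With $\bowtie$ ranging over $\ge$ and $>$, put

$$\mathrm{aff}(A,B,C):=\mathrm{dis}(A,B,C)\wedge\bigvee_{\bowtie}\neg\big((B\bowtie C)\leftrightarrow((A\vee B)\bowtie C)\big),$$

$$\mathrm{mask}(A,B,C):=\mathrm{dis}(A,B,C)\wedge\bigvee_{\bowtie}\big((B\bowtie C)\wedge\neg((A\vee B)\bowtie C)\big).$$

The first says that adding $A$ to $B$ affects a comparison with $C$. The second says that it does so for the worse.

**Definition 3 (The systems).** $\mathbf{TT}_k$ consists of classical propositional logic, modus ponens, and the following schemata.

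| Name | Schema |
|---|---|
| Nec | from $A$ infer $\Box A$ |
| K | $\Box(A\to B)\to(\Box A\to\Box B)$ |
| T | $\Box A\to A$ |
| Ext | $\Box(A\leftrightarrow A')\wedge\Box((A\wedge B)\leftrightarrow(A'\wedge B'))\to(\bigcirc(B/A)\leftrightarrow\bigcirc(B'/A'))$ |
| Can | $\bigcirc(B/A)\to\Diamond(A\wedge B)$ |
| Id | $\Diamond A\to\bigcirc(A/A)$ |
| Tr | $\mathrm{dis}(A,B,C)\wedge(A\ge B)\wedge(B\ge C)\to(A\ge C)$ |
| Or | $\mathrm{dis}(A,B,C)\wedge(A\ge B)\wedge(A\ge C)\to(A\ge(B\vee C))$ |
| Cut | $\mathrm{dis}(A,B,C)\wedge(A\ge B)\wedge((A\vee B)\ge C)\to(A\ge C)$ |

In addition, for $2\le n\le k$ and with $A_{n+1}:=A_1$, it contains

$$(\mathrm{Loop}_n)\qquad\neg\Big(\mathrm{mask}(A_1,B_1,C_1)\wedge\bigwedge_{i=2}^{n}\mathrm{aff}(A_i,B_i,C_i)\wedge\bigwedge_{i=1}^{n}\Box(A_{i+1}\to B_i)\Big).$$

The system **TT** is $\mathbf{TT}_5$. A formula $\varphi$ is *derivable from* a set $S$ if $\bigwedge S_0\to\varphi$ is a theorem for some finite $S_0\subseteq S$.

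### 3.2 Tables

A table records the outcome of every comparison, with no orderings behind it.

**Definition 4 (Table).** A *table* is a finite non-empty set $\Omega$ of *cells*, with a relation $\ge$ between disjoint subsets of $\Omega$. It is required that $X\ge\emptyset$ for all $X$, and $\emptyset\not\ge Y$ for $Y\neq\emptyset$. The table is *regular* if, for pairwise disjoint $X,Y,Z$:

- (Tr) $X\ge Y$ and $Y\ge Z$ imply $X\ge Z$;
- (Or) $X\ge Y$ and $X\ge Z$ imply $X\ge Y\cup Z$;
- (Cut) $X\ge Y$ and $X\cup Y\ge Z$ imply $X\ge Z$.

Given a valuation on the cells, formulas are evaluated at a cell as follows: $\Box A$ is true iff $\|A\|=\Omega$, and $\bigcirc(B/A)$ is true iff $\|A\wedge\neg B\|\not\ge\|A\wedge B\|$. For disjoint truth-sets, $A\ge B$ is then true iff $\|A\|\ge\|B\|$.

A table *validates* a formula if the formula is true at every cell under every valuation. Every table validates K, T, Ext, Can and Id, and Nec preserves validity. A table validates Tr, Or and Cut iff it is regular.

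A frame *represents* a table if there is a surjection $\pi:W\to\Omega$ such that, for disjoint $X,Y$,

$$X\ge Y\quad\text{iff}\quad\max\pi^{-1}(X)\succeq^s_I\max\pi^{-1}(Y).$$

If a valuation is transferred along $\pi$, then $w$ and $\pi(w)$ satisfy the same formulas.

Below, $X+x$ is $X\cup\{x\}$ and $X-x$ is $X\setminus\{x\}$. The truth-value of a statement $P$ is $[P]\in\{0,1\}$.

**Definition 5 (Revealed normality).** Each $Z\subseteq\Omega$ is the *opponent* of two *tests*, defined on the subsets of $\Omega\setminus Z$. The test of the first kind is $X\mapsto[X\ge Z]$, and that of the second kind is $X\mapsto[Z\not\ge X]$.

Write $x\sqsupseteq y$ if there are a test $t$ and a set $X$, with $y\in X$, $x\notin X$ and $X+x$ in the domain of $t$, such that $t(X)\ne t(X+x)$. Write $x\sqsupset y$ if $t$ and $X$ can be chosen with $t(X)=1$ and $t(X+x)=0$.

A *loop of length $n$* is a sequence $x_1\sqsupset x_2\sqsupseteq\dots\sqsupseteq x_n\sqsupseteq x_1$. A function $\rho:\Omega\to\mathbb N$ *fits* the table if $x\sqsupseteq y$ implies $\rho(x)\ge\rho(y)$, and $x\sqsupset y$ implies $\rho(x)>\rho(y)$.

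Intuitively, $x\sqsupseteq y$ says that $x$ has been seen to matter in the presence of $y$, and so cannot be less normal than $y$. Both relations are irreflexive, so loops have length at least two.

## 4 Properties

**Proposition 1 (Soundness).** For every $k$, the theorems of $\mathbf{TT}_k$ are true at all worlds of all ranked models.

*Proof.* Only Tr, Or, Cut and $\mathrm{Loop}_n$ call for an argument. For $U\subseteq W$, let $\rho(U)$ be the greatest rank in $U$, with $\rho(\emptyset)=-\infty$. Put

$$d(U)=\{w: u\succeq_I w\text{ for some }u\in\max U\}.$$

For incompatible $A$ and $B$, the formula $A\ge B$ is true iff $d(\|B\|)\subseteq d(\|A\|)$. This gives Tr. The inclusion $d(U\cup U')\subseteq d(U)\cup d(U')$ gives Or and Cut.

If $\rho(U)<\rho(U')$, then $d(U\cup U')=d(U')$. If $\rho(U)\le\rho(U')$, then $d(U\cup U')\supseteq d(U')$. Both $B\ge C$ and $B>C$ remain true when $d(\|B\|)$ is enlarged. Therefore

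$$\mathrm{aff}(A,B,C)\text{ implies }\rho(\|A\|)\ge\rho(\|B\|),\qquad\mathrm{mask}(A,B,C)\text{ implies }\rho(\|A\|)>\rho(\|B\|).\tag{1}$$

A failure of $\mathrm{Loop}_n$ would give $\rho(\|A_1\|)>\rho(\|B_1\|)\ge\rho(\|A_2\|)\ge\dots\ge\rho(\|B_n\|)\ge\rho(\|A_1\|)$. ∎

**Proposition 2 (Loops).** A table validates $\mathrm{Loop}_n$ iff it has no loop of length $n$.

*Proof.* Suppose there is a loop, whose $i$-th step is witnessed by the set $X_i$ and the opponent $Z_i$. Give $A_i,B_i,C_i$ the truth-sets $\{x_i\},X_i,Z_i$. This falsifies $\mathrm{Loop}_n$.

Conversely, suppose an instance of $\mathrm{Loop}_n$ is false. For each $i$, add the cells of $\|A_i\|$ to $\|B_i\|$ one at a time. At some step a test with opponent $\|C_i\|$ changes value. For $i=1$ the step can be chosen so that the value drops from 1 to 0. Let $x_i$ be the cell added at that step. Then $x_i\sqsupseteq y$ for all $y\in\|B_i\|$, and $x_1\sqsupset y$ for all $y\in\|B_1\|$. Since $x_{i+1}\in\|A_{i+1}\|\subseteq\|B_i\|$, the $x_i$ form a loop. ∎

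The next theorem is the reason why finitely many axioms suffice. It does not assume regularity.

**Theorem 1 (Short loops).** A table that has a loop has one of length at most five.

*Proof.* Take a shortest loop $x_1\sqsupset x_2\sqsupseteq\dots\sqsupseteq x_n\sqsupseteq x_1$, and suppose $n\ge6$. Its cells are distinct, since a repetition could be cut out.

Let the first step be witnessed by a set $X\ni x_2$ and a test of a given kind. Write $t_U$ for the test of that kind with opponent $U$. Among the sets disjoint from $X+x_1$, choose a $\subseteq$-minimal $Z$ with

$$t_Z(X)=1\quad\text{and}\quad t_Z(X+x_1)=0.$$

*Step 1: $x_3,\dots,x_{n-1}\in Z$.* Let $y=x_i$ with $3\le i\le n-1$, and suppose $y\notin Z$. If $y\in X$, then $x_1\sqsupset y$. Otherwise one of three cases applies.

- $t_Z(X+y)=0$. Then $y\sqsupset x_2$.
- $t_Z(X+y)=1$ and $t_Z(X+y+x_1)=0$. Then $x_1\sqsupset y$.
- $t_Z(X+y)=1$ and $t_Z(X+y+x_1)=1$. Since $t_Z(X+x_1)=0$, we get $y\sqsupseteq x_1$.

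Now $y\sqsupset x_2$ closes a loop of length $i-1$, and $x_1\sqsupset y$ closes one of length $n-i+2$, and $y\sqsupseteq x_1$ closes one of length $i$. Each is shorter than $n$, a contradiction.

*Step 2: $z\sqsupseteq z'$ for all distinct $z,z'\in Z$.* By minimality of $Z$, we have $t_{Z-z}(Y)\neq t_Z(Y)$ for $Y=X$ or for $Y=X+x_1$. The map $U\mapsto 1-t_U(Y)$ is itself a test, of the other kind, with opponent $Y$. It changes value when $z$ is added to $Z-z$, and $z'\in Z-z$.

The two steps give $x_3\sqsupseteq x_{n-1}$. So $x_1,x_2,x_3,x_{n-1},x_n$ is a loop of length five, a contradiction. ∎

The bound is optimal, even for regular tables. The proof is in Appendix A.

**Theorem 2 (Five is needed).** There is a regular table whose shortest loop has length five. Hence some instance of $\mathrm{Loop}_5$ is not a theorem of $\mathbf{TT}_4$, and $\mathbf{TT}_4$ is incomplete.

## 5 Completeness

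### 5.1 Main Result

The first step shows that any ranking that respects revealed normality can be completed by a suitable ideality ordering. Th. 3, 4 and 5 are proved in Appendix B.

**Theorem 3 (Representation).** A table is represented by a ranked frame iff it is regular and has no loop of length at most five. In that case, for every $\rho$ that fits the table, it is represented by a finite frame with rank function $\rho\circ\pi$.

**Theorem 4 (Completeness).**

1. A formula is a theorem of **TT** iff, for every $\mathbf R$, it is true at all worlds of all $\mathbf R$-ordered models.
2. The same holds for the replete $\mathbf R$-ordered models, if $\Diamond A$ is added as an axiom for every classically consistent $A$.
3. The same holds for the $\mathbf R$-ordered models in which $\succeq_I$ is total, if one adds to **TT** the schema

$$(\mathrm D)\qquad\bigcirc(B/A)\to\neg\bigcirc(\neg B/A).$$

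### 5.2 Nonmonotonic Layer

Th. 4 describes what all theories entail. The next result describes what a single theory can entail.

**Theorem 5 (Consequence sets).** Let $\Phi$ be a finite set of letters and $S$ a set of $\Phi$-formulas. The following are equivalent:

1. $S$ contains every $\Phi$-formula derivable from it in **TT**;
2. there is a theory $\Delta$, possibly using letters outside $\Phi$, such that $S$ is the set of $\Phi$-formulas $\varphi$ with $\Delta\mathrel{|\!\sim}\varphi$.

In (2), all the defaults and obligations of $\Delta$ can be taken to have antecedent $\top$.

Specificity and overriding thus affect which premises lead to which conclusions. Once auxiliary letters and alethic premises are available, they do not enlarge the range of possible sets of conclusions.

Th. 3 also identifies the defaults to which a complete description of the obligations commits one. The *$\Phi$-table* of a ranked model has as cells the $\Phi$-valuations that occur in the model. Two disjoint sets of cells are compared by applying $\succeq^s_I$ to their most normal worlds. Call a $\sqsupseteq$-path *strict* if at least one of its steps is a $\sqsupset$-step.

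**Proposition 3 (Revealed defaults).** Let $\Phi$ be finite, let $T$ be the $\Phi$-table of a ranked model, and let $A,B$ be Boolean $\Phi$-formulas. Then $A\Rightarrow B$ holds in every ranked model with $\Phi$-table $T$ iff every $A\wedge\neg B$-cell is the end of a strict path starting at an $A$-cell.

*Proof.* Right-to-left. In such a model, give each cell the greatest rank of its worlds. By (1), this function fits $T$. So every $A\wedge\neg B$-world is less normal than some $A$-world.

Left-to-right. Let $y$ be an $A\wedge\neg B$-cell for which the condition fails. Let $U'$ contain $y$ and the cells with a path to $y$. Let $U\subseteq U'$ contain the cells with a strict path to $y$. No $A$-cell is in $U$.

Take a fitting $\rho_0$, as in the previous paragraph, and an integer $K$ greater than all its values. Let $\rho$ equal $\rho_0+K+1$ on $U$, $K$ on $U'\setminus U$, and $\rho_0$ elsewhere. Both $U$ and $U'$ are closed under $\sqsupseteq$-predecessors, and $x\sqsupset z\in U'$ implies $x\in U$. Hence $\rho$ fits $T$. It gives $y$ the greatest rank among the $A$-cells, so $A\Rightarrow B$ fails in the model supplied by Th. 3. ∎

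## 6 Normality without Totality

By Th. 4, making ideality total costs one axiom. Making normality partial has a more drastic effect. This is so even if there are just two rankings, and one world counts as at least as normal as another when both rankings say so.

Call a set of formulas *finitely axiomatizable* if it is the set of theorems of a calculus consisting of classical propositional logic, modus ponens, and finitely many axiom and rule schemata whose schematic letters range over Boolean formulas. Both **TT** and **TT** + D are calculi of this kind.

**Theorem 6 (No finite axiomatization).** Let $\mathcal C$ be any class of frames that contains every finite frame in which $\succeq_I$ is total and $\succeq_N$ is the intersection of two total preorders. Then the set of formulas valid on $\mathcal C$ is not finitely axiomatizable.

The proof is in Appendix C. Intuitively, obligations compare only incompatible alternatives. In a long chain of comparisons, only neighbours may be incompatible, and then Tr cannot be applied. With a single ranking, every comparison reduces to comparisons with single cells, and such chains do no harm. With two rankings this reduction is unavailable.

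**Corollary 1 (Normality by inclusion).** Redefine $\mathbf R$-ordered models so that $w\succeq_N u$ iff every default falsified by $w$ is falsified by $u$. The set of formulas valid in all these models, for all $\mathbf R$, is not finitely axiomatizable.

*Proof.* By Th. 6, it suffices to show that this set is the logic of all finite frames. If such a model falsifies $\varphi$, identifying the worlds that agree on the letters of $\varphi$ and $\mathbf R$ gives a finite countermodel.

Conversely, take a finite countermodel to $\varphi$. For each world $w$, take fresh letters $q_w$ and $r_w$, with truth-sets $\{u:u\succeq_N w\}$ and $\{u:u\succeq_I w\}$. The defaults $\top\Rightarrow q_w$ and the obligations $\bigcirc r_w$ generate the two given preorders. ∎

## 7 Related and Future Work

The semantics is due to Parent (2026), and the case of one ordering was axiomatized by Goble (2003). The idea of comparing selected worlds on each side of an obligation is older. It is found in Jackson (1985), and logics based on selection functions were developed by Goble (1990) and by Osherson and Weinstein (2012; 2014). Lang, van der Torre and Weydert (2003) use a normality ordering in a similar way to interpret desires. Boutilier (1994) and Lorini (2021) give logics with two orderings, in languages that have modalities for each. To my knowledge, the obligation operator of Def. 2 has not previously been axiomatized with normality hidden.

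The closest representation result comes from decision theory. Gul and Pesendorfer (2005) characterize the preferences over menus that arise when one total ordering selects options and another evaluates them. In the finite case their condition, No Compromise, says that a union of two menus is indifferent to one of them. This condition fails when ideality is partial, and it compares overlapping sets, which an obligation never does.

Several tools used here are borrowed. Extracting an ordering from an acyclic revealed relation is the method of Richter (1966) and Suzumura (1976). The name "Loop" is from Kraus, Lehmann and Magidor (1990). The use of closed sets as states in Appendix B follows Kreps (1979). Appendix C uses the strategy of Scott and Suppes (1958), which is to exhibit a non-representable structure whose small parts are all representable. Ben-Naim (2006) obtains results of that kind for distance-based revision.

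Three questions remain open. The first is to extend Th. 4 to nested modalities. The second is to find the counterpart of Th. 5 when auxiliary letters are disallowed. The third is whether finite axiomatizability survives when normality is an interval order, a case covered neither by Th. 4 nor by Th. 6.

## Appendix A. Proof of Th. 2

Let $\Omega=\{1,2,3,4,5\}$, and let $\kappa(X)$ be the closure of $X$ under the three rules

$$3,4\mapsto1,\qquad 5\mapsto3,\qquad 1,5\mapsto2.$$

Put $Y^*=Y-2$ if $1\in Y$, and $Y^*=Y$ otherwise. For disjoint sets, define $X\ge Y$ iff $Y^*\subseteq\kappa(X)$. This is a table, since $\kappa(\emptyset)=\emptyset$ and $Y^*$ is empty only if $Y$ is.

*Regularity.* (Or) follows from $(Y\cup Z)^*\subseteq Y^*\cup Z^*$. The cell 2 is not a premise of any rule. So $X\ge Y$ implies

$$\kappa(Y)\subseteq\kappa(X\cup Y)\subseteq\kappa(X\cup Y^*)\cup Y=\kappa(X)\cup Y.$$

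For $Z$ disjoint from $Y$, this gives (Tr) and (Cut).

*A loop of length five.*

| Step | Witness |
|---|---|
| $1\sqsupset2$ | $\{3,4\}\not\ge\{2\}$ and $\{3,4\}\ge\{1,2\}$ |
| $2\sqsupseteq3$ | $\{5\}\ge\{3\}$ and $\{5\}\not\ge\{2,3\}$ |
| $3\sqsupseteq4$ | $\{4\}\not\ge\{1\}$ and $\{3,4\}\ge\{1\}$ |
| $4\sqsupseteq5$ | $\{5\}\not\ge\{1\}$ and $\{4,5\}\ge\{1\}$ |
| $5\sqsupseteq1$ | $\{1\}\not\ge\{3\}$ and $\{1,5\}\ge\{3\}$ |

*No shorter loop.* A test of the second kind with opponent $Z$ is constant if $\kappa(Z)=\Omega$. For the other opponents we use the following observation.

(†) If $\kappa(Z)\ne\Omega$ and $1\in\kappa(Z)\setminus Z$, then $3,4\in Z$ and $\kappa(Z)\setminus Z=\{1\}$.

Indeed, deriving 1 requires $4\in Z$. Since $\kappa(\{4,5\})=\Omega$, we have $5\notin Z$. So only the first rule can fire, and $3\in Z$.

**Claim 1.** The only strict step is $1\sqsupset2$.

Tests of the first kind are monotone, so they never drop. Suppose a test of the second kind with opponent $Z$ drops from $X$ to $X+x$. Then $(X+x)^*\subseteq\kappa(Z)$ and $X^*\not\subseteq\kappa(Z)$. So $X^*\not\subseteq(X+x)^*$, which forces $x=1$ and $2\in X$. By (†), $(X+1)^*\subseteq\{1\}$. Hence $X=\{2\}$.

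**Claim 2.** If $x\in\{2,3,4\}$ and $x\sqsupseteq y$, then $2\le y\le x+1$.

Let $X\ni y$ and the opponent $Z$ witness the step.

*Case 1: the test is of the first kind.* Then $\kappa(X+x)$ contains a cell outside $\kappa(X)+x$. This excludes $x=2$. The cells 3 and 4 are premises of the first rule only, so $1\notin\kappa(X)$, and $y\ne1$. If $x=3$, then $5\notin X$, since otherwise $3\in\kappa(X)$. So in that case $y\ne5$.

*Case 2: the test is of the second kind.* By Claim 1 its value rises, so $X^*\subseteq\kappa(Z)\setminus Z\subseteq\{1,2,3\}$. If $1\in X$, then (†) gives $3,4\in Z$, and so $x=2$. But then $(X+x)^*=X^*$, and the value does not change. Hence $1\notin X$, and $X=X^*\subseteq\{2,3\}$.

By the two claims, every loop begins with $1\sqsupset2$ and must visit 3, 4 and 5 before it returns to 1. By Prop. 2, the table validates all theorems of $\mathbf{TT}_4$ and refutes an instance of $\mathrm{Loop}_5$. That instance is valid in all $\mathbf R$-ordered models, by Fact 1 and Prop. 1. ∎

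## Appendix B. Proof of Th. 3, 4 and 5

Consider a regular table and a function $\rho$ that fits it. Let $\hat X$ be the set of cells of greatest rank in $X$, with $\hat\emptyset=\emptyset$. Call $X$ *level* if $X=\hat X$. For level $X$, put

$$\mathrm{cl}(X)=X\cup\{y\notin X: X\ge\{y\}\}.$$

Note that $\mathrm{cl}(\emptyset)=\emptyset$.

**Lemma 1.**

- (a) For disjoint $X,Y$, we have $X\ge Y$ iff $\hat X\ge\hat Y$.
- (b) If $X\subseteq X'$, and $X'$ is level and in the domain of a test $t$, then $t(X)\le t(X')$.
- (c) For disjoint level $X,Y$, we have $X\ge Y$ iff $Y\subseteq\mathrm{cl}(X)$.
- (d) For level $X,Y$, if $Y\subseteq\mathrm{cl}(X)$ then $\mathrm{cl}(Y)\subseteq\mathrm{cl}(X)$.

*Proof.* (a) Add the cells of $X\setminus\hat X$ to $\hat X$ one at a time. If a test defined on $X$ changed value, there would be $x\sqsupseteq y$ with $y\in\hat X$ and $\rho(x)<\rho(y)$. So $t(X)=t(\hat X)$ for every such test $t$. Apply this to $X$ and the first test with opponent $Y$. Then apply it to $Y$ and the second test with opponent $\hat X$.

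(b) Add the cells of $X'\setminus X$ one at a time. A drop from a non-empty set would give $x\sqsupset y$ with $\rho(x)=\rho(y)$. There is no drop from $\emptyset$ either. The only test with $t(\emptyset)=1$ is the first test with opponent $\emptyset$, and it is constant.

(c) Left-to-right is (b), applied to the second test with opponent $X$ and the singletons of $Y$. Right-to-left follows from $X\ge\emptyset$ and (Or).

(d) It is enough to consider $z\in\mathrm{cl}(Y)\setminus(X\cup Y)$. Then $Y\ge\{z\}$, and $X\ge Y\setminus X$ by (c). If $X\cap Y=\emptyset$, (Tr) gives $X\ge\{z\}$. Otherwise $X\cup Y$ is level, so $X\cup Y\ge\{z\}$ by (b). Then (Cut) gives $X\ge\{z\}$. ∎

**Proof of Th. 3.** Left-to-right follows from Prop. 1 and 2.

Right-to-left. By Th. 1, the table has no loop at all. Assign to $x$ the number of cells reachable from it by a $\sqsupseteq$-path, counting $x$ itself. If $x\sqsupseteq y$, everything reachable from $y$ is reachable from $x$. If $x\sqsupset y$, then $x$ is not reachable from $y$. So this function fits the table.

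Now let $\rho$ be any fitting function. Put

$$W=\{(x,L): L\text{ is level and }x\in\Omega\setminus\mathrm{cl}(L)\},\qquad\pi(x,L)=x.$$

The map $\pi$ is onto, because $(x,\emptyset)\in W$ for every $x$. Rank the worlds by $\rho\circ\pi$, and put $(x,L)\succeq_I(y,L')$ iff $L=L'$.

Let $X,Y$ be disjoint. We have $\max\pi^{-1}(X)=\pi^{-1}(\hat X)$, and likewise for $Y$. The set $\pi^{-1}(\hat X)$ contains a world with second coordinate $L$ iff $\hat X\not\subseteq\mathrm{cl}(L)$. So $\max\pi^{-1}(X)\succeq^s_I\max\pi^{-1}(Y)$ iff

$$\text{for every level }L,\quad\hat X\subseteq\mathrm{cl}(L)\text{ implies }\hat Y\subseteq\mathrm{cl}(L).$$

This condition is equivalent to $\hat Y\subseteq\mathrm{cl}(\hat X)$. For one direction take $L=\hat X$, and for the other use Lem. 1(d). By Lem. 1(a) and (c), it is therefore equivalent to $X\ge Y$. ∎

**Lemma 2.** Suppose a regular table has a fitting function $\rho$, and that $X\ge Y$ or $Y\ge X$ for all disjoint $X,Y$. Then it is represented by a finite ranked frame in which $\succeq_I$ is total.

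*Proof.* Take $W=\Omega$, ranked by $\rho$. Put $x\succeq_I y$ iff $x=y$ or $\{x\}\ge\{y\}$. This relation is total by hypothesis and transitive by (Tr).

Let $X$ be level and non-empty, and let $x$ be a $\succeq_I$-greatest element of $X$. By (Or), $\{x\}\ge X-x$. So for $y\notin X$, (Cut) and Lem. 1(b) show that $X\ge\{y\}$ iff $x\succeq_I y$. Hence, for disjoint level $X,Y$, we have $Y\subseteq\mathrm{cl}(X)$ iff $X\succeq^s_I Y$. This also holds for $X=\emptyset$. Lem. 1(a) and (c) complete the proof. ∎

The next lemma connects the calculus with tables.

**Lemma 3.** Let $\Phi$ be finite. There are finitely many maximal **TT**-consistent sets of $\Phi$-formulas. Each such set $\Sigma$ is the set of $\Phi$-formulas true at some world of a finite ranked model. If $\Sigma$ contains all $\Phi$-instances of D, then $\succeq_I$ can be taken to be total.

*Proof.* Identify a $\Phi$-valuation with the corresponding conjunction of literals. Identify a set of valuations with the disjunction of its members, the empty disjunction being $\bot$.

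Let $\Omega$ be the set of valuations $x$ with $\Diamond x\in\Sigma$. Exactly one valuation $x_0$ belongs to $\Sigma$, and $x_0\in\Omega$ by T. By Nec and K, $\Box A\in\Sigma$ iff $A$ is true at all members of $\Omega$.

For disjoint $X,Y\subseteq\Omega$, put $X\ge Y$ iff the formula $X\ge Y$ is in $\Sigma$. By Can, Id and Ext, this is a table. By Ext,

$$\bigcirc(B/A)\in\Sigma\quad\text{iff}\quad\|A\wedge\neg B\|\not\ge\|A\wedge B\|.$$

So $\Sigma$ is the set of $\Phi$-formulas true at $x_0$ in the table. In particular, there are only finitely many $\Sigma$.

Every subset of $\Omega$ is the truth-set of a Boolean $\Phi$-formula. Hence the table validates Tr, Or, Cut and $\mathrm{Loop}_2,\dots,\mathrm{Loop}_5$. By Prop. 2 and Th. 3, a finite ranked frame represents it. Transfer the valuation along $\pi$, and take a world in $\pi^{-1}(x_0)$.

Finally, D says that any two disjoint sets of cells are comparable. So Lem. 2 gives the last claim. ∎

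It remains to generate a finite ranked model $M=(W,\succeq_N,\succeq_I,v)$ from defaults and norms. Let $\Phi$ be finite, and normalize the rank function so that its range is $\{0,\dots,k\}$.

Choose a finite set of letters $\Psi\supseteq\Phi$ with $2^{|\Psi\setminus\Phi|}\ge|W|$. Let $H$ be the set of $\Psi$-valuations that agree on $\Phi$ with some world of $M$. There is a surjection $h:H\to W$ such that $\alpha$ and $h(\alpha)$ always agree on $\Phi$. For $U\subseteq W$, let $E(U)$ be a Boolean $\Psi$-formula satisfied by exactly the valuations in $h^{-1}(U)$. Define $\mathbf R_M$ by

$$\mathbf R_M^{\Rightarrow}=\{\top\Rightarrow E(\{u:\rho(u)\ge j\}):1\le j\le k\},\qquad\mathbf R_M^{\mathrm o}=\{\bigcirc E(\{u:u\succeq_I w\}):w\in W\}.$$

For $w\in U\subseteq W$, put

$$\gamma(U,w)=E(\{w\})\wedge\Box E(U)\wedge\bigwedge_{u\in U}\Diamond E(\{u\}).$$

**Lemma 4.** The formula $\gamma(U,w)$ is satisfied in some $\mathbf R_M$-ordered model. Any world of such a model at which it is true satisfies the same $\Phi$-formulas as $w$ does in the restriction of $M$ to $U$.

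*Proof.* A valuation mapped to a world of rank $k$ satisfies the consequents of all the defaults, so Fact 1(2) applies. For the first claim, take $h^{-1}(U)$ as the set of worlds, with the letters outside $\Psi$ false.

For the second, let $\gamma(U,w)$ be true at $w'$ in an $\mathbf R_M$-ordered model $M'$. Applying $h$ to the $\Psi$-valuation of each world gives a map $g$ from the worlds of $M'$ onto $U$, with $g(w')=w$.

A world $s$ of $M'$ falsifies exactly $k-\rho(g(s))$ defaults. So $s\succeq_N s'$ iff $g(s)\succeq_N g(s')$.

Also, $V(s)\subseteq V(s')$ iff, for every $u\in W$, $g(s')\succeq_I u$ implies $g(s)\succeq_I u$. This holds iff $g(s)\succeq_I g(s')$.

Thus $g$ is a surjection that preserves and reflects both orderings and the letters in $\Phi$. It therefore preserves the truth-value of every $\Phi$-formula. ∎

**Proof of Th. 4.** Soundness follows from Fact 1(1) and Prop. 1. The extra axioms in (2) are valid by repleteness. In (3), D is valid because, when $\succeq_I$ is total, the sets $d(U)$ are linearly ordered by inclusion.

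For completeness, let $\varphi$ be a non-theorem of the relevant system, and let $\Phi$ be a finite set containing its letters. Extend $\{\neg\varphi\}$ to a maximal set $\Sigma$ of $\Phi$-formulas consistent in that system. Lem. 3 gives a finite ranked model $M$ and a world $w$ satisfying $\Sigma$.

Let $M'$ be the $\mathbf R_M$-ordered model whose worlds are all the valuations of the language with $\Psi$-part in $H$. Some world of $M'$ satisfies $\gamma(W,w)$. By Lem. 4, it falsifies $\varphi$.

In case (2), every $\Phi$-valuation occurs in $M$. So $H$ contains all $\Psi$-valuations, and $M'$ is replete. In case (3), choose $M$ with total ideality. The ideality ordering of $M'$ is then total too, by the proof of Lem. 4. ∎

**Proof of Th. 5.** That (2) implies (1) is soundness.

Assume (1). If $S$ is inconsistent, take $\Gamma=\{\bot\}$ and let $\mathbf R$ be empty. Otherwise $S$ is the intersection of the maximal consistent sets $\Sigma_1,\dots,\Sigma_r$ of $\Phi$-formulas that extend it.

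By Lem. 3, each $\Sigma_i$ is the set of $\Phi$-formulas true at a world $w_i$ of a finite ranked model $M_i$. Take their domains $W_i$ to be disjoint. Let $M$ be obtained by taking the unions of the domains, rank functions, ideality relations and valuations. Then $M$ is a finite ranked model whose restriction to $W_i$ is $M_i$. Put

$$\Delta=\Big(\Big\{\bigvee_{i=1}^r\gamma(W_i,w_i)\Big\},\ \mathbf R_M\Big).$$

By Lem. 4, $\Delta$ entails a $\Phi$-formula iff the formula belongs to every $\Sigma_i$. ∎

## Appendix C. Proof of Th. 6

**Lemma 5.** For every $k\ge1$, there is a table $T$ that validates every $\mathcal C$-valid formula with at most $k$ letters, but not every $\mathcal C$-valid formula.

*Proof.* Let $n=2^{2^k}+1$, so that $n\ge5$. Indices are taken modulo $n$. The cells are the pairs $\{i,j\}$ of distinct indices with $j\ne i\pm1$. Let $X_i$ be the set of cells containing $i$.

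Each $X_i$ has $n-3\ge2$ elements, and two of them share at most one cell. So the $X_i$ are distinct. Moreover, $X_i\cap X_j=\emptyset$ iff $j=i\pm1$.

For each index $m$, put $b_m(X_{m+j})=j$ for $1\le j\le n$, and $b_m(X)=0$ for all other sets. Define

$$f_m(X)=b_m(X)-(n+1)|X|\quad(X\neq\emptyset),\qquad f_m(\emptyset)=-\infty.$$

Of two non-empty sets of different sizes, the smaller has the greater $f_m$-value. Let $T_m$ be the table in which $X\ge Y$ iff $f_m(X)\ge f_m(Y)$.

*Step 1: each $T_m$ is represented by a frame in $\mathcal C$.* The worlds are the pairs $(x,Y)$ with $x\in\Omega$ and $\emptyset\ne Y\subseteq\Omega$, and $\pi(x,Y)=x$. The worlds with second coordinate $Y$ form the *block* of $Y$.

Give $(x,Y)$ the value $f_m(Y)$ if $x\in Y$, and the value $-\infty$ otherwise. Let $\succeq_I$ compare worlds by value. It is total.

For normality, worlds in different blocks are incomparable. The block of $Y$ has at most two ranks, the worlds with $x\notin Y$ being more normal than those with $x\in Y$. Fix a linear order of the blocks. Stacking the blocks in this order, and in the reverse order, gives two total preorders whose intersection is $\succeq_N$. So the frame is in $\mathcal C$.

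Let $X\neq\emptyset$. The members of $\max\pi^{-1}(X)$ in the block of $Y$ have value $f_m(Y)$ if $X\subseteq Y$, and value $-\infty$ otherwise. The greatest value in $\max\pi^{-1}(X)$ is therefore the greatest $f_m(Y)$ with $Y\supseteq X$, which is $f_m(X)$. Hence the frame represents $T_m$.

*Step 2: the table $T$.* The tables $T_m$ agree on every pair of disjoint sets other than the pairs $\{X_i,X_{i+1}\}$. Indeed, if one set is empty or the sizes differ, $b_m$ is irrelevant. If the sizes are equal and at most one set is among the $X_i$, it matters only which sets have positive $b_m$. Two disjoint sets among the $X_i$ are consecutive.

Let $T$ agree with these common verdicts, and put $X_{i+1}\ge X_i$ and $X_i\not\ge X_{i+1}$ for all $i$. Then $T$ differs from $T_m$ only on the pair $\{X_m,X_{m+1}\}$.

Since $\succeq^s_I$ is transitive, the formula

$$\bigwedge_{i=1}^n\big(\Box\neg(p_i\wedge p_{i+1})\wedge(p_{i+1}\ge p_i)\big)\to(p_1\ge p_2)$$

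is valid on all frames. It fails in $T$ when $\|p_i\|=X_i$.

*Step 3: formulas with at most $k$ letters.* Let $\varphi$ be such a formula, valid on $\mathcal C$, and fix a valuation on $\Omega$. The Boolean formulas in the letters of $\varphi$ have at most $2^{2^k}<n$ truth-sets. So some $X_m$ is not among them, and $\varphi$ has the same truth-values in $T$ as in $T_m$. By Step 1, it is true at every cell. ∎

The second lemma takes care of rules of inference.

**Lemma 6.** Let $\sigma$ substitute Boolean formulas for the letters in a finite set $P$, and let $Q$ be the set of letters occurring in these formulas. There is a substitution $\tau$ of Boolean $P$-formulas for the letters in $Q$ such that $\sigma\tau\sigma p$ is classically equivalent to $\sigma p$ for all $p\in P$.

*Proof.* Define a map $s$ from $Q$-valuations to $P$-valuations by $s(\alpha)(p)=\alpha(\sigma p)$. Choose a map $r$ in the opposite direction with $s\circ r\circ s=s$. For $q\in Q$, choose $\tau q$ so that $\beta(\tau q)=r(\beta)(q)$ for all $P$-valuations $\beta$. Then

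$$\alpha(\sigma\tau\sigma p)=s(r(s(\alpha)))(p)=s(\alpha)(p)=\alpha(\sigma p).\qquad∎$$

**Proof of Th. 6.** Suppose the theorems of a finite calculus are exactly the $\mathcal C$-valid formulas. Treat its axiom schemata as rules without premises. Let all its schemata be written with the letters $P=\{p_1,\dots,p_k\}$, and take $T$ from Lem. 5. We show by induction on derivations that $T$ validates every theorem, which contradicts that lemma.

Tautologies and modus ponens are immediate. Suppose $\sigma\psi$ is inferred from theorems $\sigma\varphi_1,\dots,\sigma\varphi_l$ by a rule $\varphi_1,\dots,\varphi_l/\psi$. Take $\tau$ from Lem. 6.

Validity on frames is closed under substitution. So the formulas $\tau\sigma\varphi_i$ are $\mathcal C$-valid, and hence theorems. By the same rule, $\tau\sigma\psi$ is a theorem, and hence $\mathcal C$-valid. It has at most $k$ letters, so $T$ validates it. Then $T$ also validates its instance $\sigma\tau\sigma\psi$. By Lem. 6, this formula has the same truth-values in $T$ as $\sigma\psi$. ∎

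## References

Ben-Naim, J. 2006. Lack of finite characterizations for the distance-based revision. In *Proc. KR 2006*.

Boutilier, C. 1994. Toward a logic for qualitative decision theory. In *Proc. KR 1994*.

Delgrande, J. 2020. A preference-based approach to defeasible deontic inference. In *Proc. KR 2020*.

Goble, L. 1990. A logic of good, should, and would. Parts I and II. *Journal of Philosophical Logic* 19.

Goble, L. 2003. Preference semantics for deontic logic. Part I: Simple models. *Logique et Analyse* 46.

Gul, F., and Pesendorfer, W. 2005. The revealed preference theory of changing tastes. *Review of Economic Studies* 72:429–448.

Horty, J. 2014. Deontic modals: Why abandon the classical semantics? *Pacific Philosophical Quarterly* 95.

Jackson, F. 1985. On the semantics and logic of obligation. *Mind* 94.

Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44.

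Kreps, D. 1979. A representation theorem for "preference for flexibility". *Econometrica* 47.

Lang, J.; van der Torre, L.; and Weydert, E. 2003. Hidden uncertainty in the logical representation of desires. In *Proc. IJCAI 2003*.

Lehmann, D. 1995. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15.

Lorini, E. 2021. A qualitative theory of cognitive attitudes and their change. arXiv:2102.11025.

Osherson, D., and Weinstein, S. 2012. Preference based on reasons. *Review of Symbolic Logic* 5(1).

Osherson, D., and Weinstein, S. 2014. Deontic modality based on preference. arXiv:1409.0824.

Parent, X. 2026. Defeasible conditional obligation in a two-tiered preference-based semantics. In *Proc. KR 2026*. Extended version: arXiv:2604.26977.

Richter, M. K. 1966. Revealed preference theory. *Econometrica* 34.

Scott, D., and Suppes, P. 1958. Foundational aspects of theories of measurement. *Journal of Symbolic Logic* 23.

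Suzumura, K. 1976. Remarks on the theory of collective choice. *Economica* 43.
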